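# Learning from What's Wrong: How Much, and in Which Sense

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jacobs proved that Jeffrey's update rule does not increase the Kullback-Leibler divergence between evidence and prediction. We strengthen this to a sharp contraction. One update multiplies $1-e^{-D_{KL}}$ by at most $1-\lambda$, where $\lambda$ is the least eigenvalue of the channel composed with its Bayesian inverse. The bound holds at every prior and involves no dimension. It extends to Rényi divergences, with an optimal change of order, and to the excess over the best fit when the model cannot reproduce the evidence. We also prove a converse, which answers a question of Jacobs: on three or more outcomes, every continuous measure of error that the rule never increases is a non-decreasing function of Kullback-Leibler divergence.

## 1 Introduction

A learner who corrects a mistake hopes to be less wrong afterwards. Such a learner may also want to know how much of the mistake is gone, and whether the answer depends on how mistakes are measured. This paper treats both questions for Jeffrey's update rule.

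The setting is that of Jacobs [8]. A prior distribution $\sigma$ is sent through a channel $c$, giving a prediction $\pi$. Evidence arrives as a distribution $\tau$. Jeffrey's rule turns $\sigma$ into a posterior $\sigma_J$, with a new prediction $\pi_J$. The main result of [8], its Theorem 3, is

$$D_{KL}(\tau,\pi_J)\le D_{KL}(\tau,\pi). \tag{1}$$

Its proof rests on a matrix inequality of Friedland and Karlin [7]. Pinzón and Palamidessi [11] gave a shorter proof by viewing the rule as a step of Expectation Maximisation (EM). Murk, Tan, Müller and Šafránek [10] extended (1) to quantum measurements.

More is known in the literature on EM. Cover [4] bounded the decrease from below by the size of the step, see also [5]:

$$D_{KL}(\tau,\pi_J)\le D_{KL}(\tau,\pi)-D_{KL}(\sigma_J,\sigma). \tag{2}$$

This does not say which fraction of the error is removed. For $k$ iterations there is a general $O(1/k)$ bound, see [3] and its references. Geometric decrease is known near the limit, where it is governed by the fraction of missing information [6, 12]. Non-asymptotic geometric bounds are known when the missing information is bounded throughout a region of convexity [9], or under a logarithmic Sobolev inequality [2].

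We show that a single eigenvalue $\lambda$, computed at the current prior, suffices:

$$D_{KL}(\tau,\pi_J)\;\le\;-\ln\Big(\lambda+(1-\lambda)\,e^{-D_{KL}(\tau,\pi)}\Big).$$

Thus at least a fraction $\lambda$ of the divergence disappears, and at most $\ln(1/\lambda)$ remains, however bad the prediction was. Equality occurs for every $\lambda$ and every initial divergence. For each individual channel and prior, the guaranteed fraction is optimal within a factor of two.

Remark 1 of [8] asks whether other divergences decrease as well, and shows that total variation need not. We answer this by determining which predictions can be reached from a given one by finitely many Jeffrey updates, along varying channels. They are exactly those with smaller Kullback-Leibler divergence.

Section 2 fixes notation. Section 3 states the main result and shows that it is sharp. Section 4 treats evidence outside the model, Section 5 proves the converse, and Section 6 gives a quantum application. The main result is proved in the appendix.

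## 2 Preliminaries on states, channels and round trips

All sets are finite. A *state* on $X$ is a probability distribution, written as a column vector or as a formal sum $\sum_x\sigma(x)|x\rangle$. A *channel* $c\colon X\to Y$ assigns a state $c(x)$ on $Y$ to each $x\in X$. It transforms a state $\sigma$ into $c\gg\sigma=\sum_x\sigma(x)\,c(x)$. Products and quotients of vectors are taken pointwise.

Throughout, the prior $\sigma$ and the prediction $\pi=c\gg\sigma$ have full support. For $\pi$ this is the hypothesis of [8], and for $\sigma$ it is arranged by shrinking $X$. The evidence $\tau$ is any state on $Y$, and $T$ denotes its support. The Bayesian inverse, Jeffrey's update and the new prediction are

$$c^\dagger_\sigma(y)(x)=\frac{\sigma(x)\,c(x)(y)}{\pi(y)},\qquad \sigma_J=c^\dagger_\sigma\gg\tau,\qquad \pi_J=c\gg\sigma_J .$$

### 2.1 Divergences

For a positive function $z$ on $T$, write

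$$\|z\|_t=\Big(\sum_{y\in T}\tau(y)\,z(y)^t\Big)^{1/t}$$

for its power mean. At $t=0$ this is the geometric mean and at $t=-\infty$ the minimum. We use two standard facts. The mean is strictly increasing in $t$ unless $z$ is constant, and it is concave in $z$ when $t\le1$.

For $\rho$ positive on $T$, the Rényi divergence of order $\alpha\in[0,\infty]$ is given by

$$e^{-D_\alpha(\tau,\rho)}=\|\rho/\tau\|_{1-\alpha}.$$

Order $1$ is the Kullback-Leibler divergence $D_{KL}(\tau,\rho)=\sum_{y\in T}\tau(y)\ln(\tau(y)/\rho(y))$.

### 2.2 Round trips

Composing $c$ with its inverse gives a round trip on $Y$ and a round trip on $X$. Put

$$M=\sum_x\sigma(x)\,c(x)\,c(x)^{\mathsf T},\qquad N=\sum_y\pi(y)\,c^\dagger_\sigma(y)\,c^\dagger_\sigma(y)^{\mathsf T}.$$

These matrices are symmetric, positive semidefinite and entrywise non-negative. They satisfy

$$M\mathbf 1=\pi,\qquad M(\tau/\pi)=\pi_J,\qquad N\mathbf 1=\sigma,\qquad N(\omega/\sigma)=c^\dagger_\sigma\gg(c\gg\omega) \tag{3}$$

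for every state $\omega$ on $X$.

The round trips are the stochastic matrices $M\,\mathrm{diag}(\pi)^{-1}$ and $N\,\mathrm{diag}(\sigma)^{-1}$. They are similar to $A^{\mathsf T}A$ and $AA^{\mathsf T}$ respectively, where

$$A_{xy}=\sqrt{\sigma(x)/\pi(y)}\;c(x)(y).$$

So their eigenvalues lie in $[0,1]$. The non-trivial ones are known as principal inertia components [1].

We write $\lambda_{\rm out}(c,\sigma)$ for the least eigenvalue of the round trip on $Y$, and $\lambda_{\rm in}(c,\sigma)$ for that on $X$. Then $M-\lambda_{\rm out}\,\mathrm{diag}(\pi)$ and $N-\lambda_{\rm in}\,\mathrm{diag}(\sigma)$ are positive semidefinite. We have $\lambda_{\rm out}>0$ exactly when the vectors $c(x)$ span $\mathbb R^Y$, and $\lambda_{\rm in}>0$ exactly when they are linearly independent.

**Example 1.** A cloth is green, blue or violet, with uniform prior. In dim light an observer names the right colour with probability $\frac23$, and each other colour with probability $\frac16$. This channel has eigenvalues $1,\frac12,\frac12$ and equals its own Bayesian inverse. Hence $\lambda_{\rm out}=\lambda_{\rm in}=\frac14$.

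## 3 Jeffrey's updating, contracting divergence

**Theorem 1.** *Suppose that either*

*(a) $\tau$ is arbitrary and $\lambda=\lambda_{\rm out}(c,\sigma)$, or*

*(b) $\tau=c\gg\omega$ for some state $\omega$, and $\lambda=\lambda_{\rm in}(c,\sigma)$.*

*Then for every $\beta\in[\frac12,\infty]$,*

$$1-e^{-D_{2-1/\beta}(\tau,\pi_J)}\;\le\;(1-\lambda)\Big(1-e^{-D_\beta(\tau,\pi)}\Big). \tag{4}$$

*In particular, with $d=D_{KL}(\tau,\pi)$,*

$$D_{KL}(\tau,\pi_J)\;\le\;-\ln\big(\lambda+(1-\lambda)e^{-d}\big)\;\le\;\min\big\{(1-\lambda)\,d,\ \ln(1/\lambda)\big\}. \tag{5}$$

Case (a) has the same hypotheses as Jacobs' inequality (1), which is recovered by taking $\beta=1$ and replacing $\lambda$ by $0$. Case (b) is the useful one when there are more outcomes than hidden causes.

**Example 2.** In Example 1, let $\tau=(\frac12,\frac12,0)$. Then $\sigma_J=(\frac5{12},\frac5{12},\frac16)$ and $\pi_J=(\frac38,\frac38,\frac14)$. Inequality (1) bounds the new divergence by $\ln\frac32\approx0.405$, and (2) bounds it by about $0.335$. Theorem 1 gives $\ln\frac43\approx0.288$, which is the exact value.

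**Proposition 1.** *Theorem 1 is sharp in the following three senses.*

1. *For all $\lambda\in(0,1]$ and $d>0$ there is an instance of both (a) and (b) with this $\lambda$, with $D_\beta(\tau,\pi)=d$, and with equality in (4), for all $\beta$. For $\lambda=0$ there is such an instance of (a).*
2. *Fix any $c$ and $\sigma$ with $\lambda<1$, and with $\lambda>0$ in case (b). The infimum of the relative decrease $1-D_{KL}(\tau,\pi_J)/D_{KL}(\tau,\pi)$, over the admissible $\tau\ne\pi$, lies between $\lambda$ and $2\lambda-\lambda^2$.*
3. *Let $\alpha\in[0,\infty]$ and $\beta\in(0,\infty]$. The inequality $D_\alpha(\tau,\pi_J)\le D_\beta(\tau,\pi)$ holds for all $c,\sigma,\tau$ if and only if $\alpha\le2-1/\beta$.*

**Proof.** 1. When $|Y|=2$, the vectors with sum zero form a line, on which the round trip acts as $\lambda_{\rm out}$. Hence

$$\pi_J=\lambda_{\rm out}\,\tau+(1-\lambda_{\rm out})\,\pi\qquad\text{if }|Y|=2. \tag{6}$$

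Take $Y=\{0,1\}$ and $\tau=|0\rangle$. Then $e^{-D_\alpha(\tau,\rho)}=\rho(0)$ for all $\alpha$, so (6) gives equality in (4).

For $\lambda=0$, use a one-point $X$ and $\pi(0)=e^{-d}$. Otherwise take $X=\{0,1\}$ and

$$\sigma(0)=s\in(0,e^{-d}],\qquad c(0)=\tau,\qquad c(1)=b|0\rangle+(1-b)|1\rangle,\qquad b=\frac{e^{-d}-s}{1-s}.$$

Then $\pi(0)=e^{-d}$. Both least eigenvalues equal $\det c\cdot\det c^\dagger_\sigma=(1-b)se^d$, which takes every value in $(0,1]$ as $s$ varies.

2. The lower bound is (5). In case (a), let $v$ be an eigenvector of the round trip on $Y$ for $\lambda$. In case (b), let $u$ be such an eigenvector on $X$ and put $v=c\gg u$, which is non-zero because $\lambda>0$. These vectors have sum zero, since $\lambda\ne1$.

For small $\varepsilon$, the evidence $\tau=\pi+\varepsilon v$ is admissible, and $\pi_J=\pi+\lambda\varepsilon v$. Up to $O(\varepsilon^3)$, the old divergence is $\frac12\varepsilon^2\sum v^2/\pi$ and the new one is $(1-\lambda)^2$ times this.

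3. Sufficiency follows from (4), since $D_\alpha$ is non-decreasing in $\alpha$. For necessity, take $X=\{1,2\}$, $Y=\{1,2,3\}$ and $0<b_1<b_2<1$. With $t=1/\beta-1$, put

$$c(i)=b_i|i\rangle+(1-b_i)|3\rangle,\qquad \sigma(i)=\frac{b_i^t}{b_1^t+b_2^t},\qquad \tau=\tfrac12|1\rangle+\tfrac12|2\rangle .$$

Then $\sigma_J$ is uniform. On $T$ we have $\pi_J/\tau=b$ and $\pi/\tau=b^{1/\beta}/\|b\|_t^t$. Therefore

$$e^{-D_\alpha(\tau,\pi_J)}=\|b\|_{1-\alpha},\qquad e^{-D_\beta(\tau,\pi)}=\|b\|_t .$$

Since $b$ is not constant, the inequality forces $1-\alpha\ge t$. ∎

**Remark 1.** An eigenvalue obviously controls the quadratic error $\sum(\tau-\pi_J)^2/\pi$. That alone does not control the divergence. For the quadratic error, $\tau$ may be any state in the linear span of the $c(x)$, and the least *non-zero* eigenvalue may be used. Theorem 1 allows neither change.

To see this, let $n\ge3$ be odd and $0<m\le\frac1{100}$. Take $X=\{1,\dots,n\}$, $Y=\{0,\dots,n\}$ and

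$$c(i)=\tfrac23|i-1\rangle+\tfrac13|i\rangle,\qquad\sigma(i)\propto m^i,\qquad\tau=(1-\varepsilon)|0\rangle+\varepsilon|n\rangle,\qquad\varepsilon=\frac1{2^n+1}.$$

The $c(i)$ span the hyperplane $\sum_j(-2)^jv(j)=0$, which contains $\tau$. After deleting column $0$, the matrix $A$ is bidiagonal. Its diagonal entries are at least $1/\sqrt{3+6m}$, and its subdiagonal entries equal $2\sqrt m/\sqrt{3+6m}$. So

$$\lambda_{\rm in}\ge\frac{(1-2\sqrt m)^2}{3+6m}>\frac15 .$$

On the other hand, $\sigma_J=(1-\varepsilon)|1\rangle+\varepsilon|n\rangle$. As $n\to\infty$, the old divergence tends to $\ln\frac32-\ln(1-m)$ and the new one to $\ln\frac32$. Their ratio is arbitrarily close to $1$ for small $m$.

Now add a cause $x$ with $c(x)=\tau$ and very small prior mass. This puts $\tau$ in the form $c\gg\omega$ and preserves the rank. It changes the divergences and the non-zero eigenvalues arbitrarily little.

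## 4 Jeffrey's updating, with evidence outside the model

When no state predicts $\tau$, part of the divergence cannot be removed. Let $\omega$ minimise $D_{KL}(\tau,c\gg\omega)$, and define the *excess* of a state $\rho$ on $X$ as

$$E(\rho)=D_{KL}(\tau,c\gg\rho)-D_{KL}(\tau,c\gg\omega).$$

We modify the channel so that it fits the evidence exactly. Put

$$w(y)=\frac{\tau(y)}{(c\gg\omega)(y)}\quad(y\in T),\qquad \delta(x)=1-\sum_{y\in T}w(y)\,c(x)(y).$$

By strict concavity of the logarithm, $w$ does not depend on the choice of minimiser. The number $\delta(x)$ is the derivative of $E$ at $\omega$ in the direction $|x\rangle-\omega$, so $\delta(x)\ge0$. Also $\sum_x\omega(x)\delta(x)=0$, so $\omega$ vanishes on $Z=\{x\mid\delta(x)>0\}$. Define a channel $\tilde c\colon X\to T\sqcup Z$ and a number $\lambda_\tau$ by

$$\tilde c(x)=\sum_{y\in T}w(y)\,c(x)(y)\,|y\rangle+\delta(x)\,|x\rangle,\qquad \lambda_\tau=\max\big\{\lambda_{\rm in}(\tilde c,\sigma),\,\lambda_{\rm out}(\tilde c,\sigma)\big\}.$$

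**Theorem 2.** *For arbitrary evidence $\tau$ the following hold.*

1. *One has $1-e^{-E(\sigma_J)}\le(1-\lambda_\tau)\big(1-e^{-E(\sigma)}\big)$, and hence $E(\sigma_J)\le(1-\lambda_\tau)E(\sigma)$.*
2. *One has $\lambda_\tau>0$ if and only if the submatrix of $c$ indexed by $(X\setminus Z)\times T$ has full rank. So, for almost every channel, $\lambda_\tau>0$ for all $\sigma$ and all $\tau$.*
3. *Let $0\le\mu\le\lambda_{\rm in}(\tilde c,\sigma)$ with $\mu<1$. Then $\sigma_\mu=(\sigma_J-\mu\omega)/(1-\mu)$ is a state with the same support as $\sigma_J$, and*

$$e^{-E(\sigma_J)}\ge\mu+(1-\mu)\,e^{R_\mu-E(\sigma)},\qquad\text{where }R_\mu=\sum_x\sigma_J(x)\ln\frac{\sigma_\mu(x)}{\sigma(x)}\ge0. \tag{7}$$

**Proof.** The state $\tilde c\gg\sigma$ has full support, and $\tilde c\gg\omega=\tau$. For $y\in T$ the factor $w(y)$ cancels in the Bayesian inverse, so $c$ and $\tilde c$ give the same update $\sigma_J$. Moreover,

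$$D_{KL}(\tau,\tilde c\gg\rho)=\sum_{y\in T}\tau(y)\ln\frac{(c\gg\omega)(y)}{(c\gg\rho)(y)}=E(\rho).$$

Both cases of Theorem 1 apply to $\tilde c$, which gives the first point.

Next, $\lambda_\tau>0$ means that $\tilde c$ has full rank. Each outcome $x\in Z$ is produced only by the cause $x$. Hence the rank of $\tilde c$ is $|Z|$ plus the rank of the stated submatrix, which proves the equivalence. Each minor of $c$ is a polynomial that is non-zero at some deterministic channel. So almost every channel has all its minors non-zero.

For the third point, apply Proposition 2(b) of the appendix to $\tilde c$. It gives the claims about $\sigma_\mu$ and $R_\mu$, together with a decomposition $\tilde c\gg\sigma_J=\mu\tau+(1-\mu)\xi$ in which $\|\xi/\tau\|_0\ge e^{R_\mu-E(\sigma)}$. Concavity of the geometric mean gives (7). ∎

In terms of the likelihood $L(\rho)=\prod_{y\in T}(c\gg\rho)(y)^{\tau(y)}$, the first point reads

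$$L(\sigma_J)\;\ge\;L(\sigma)+\lambda_\tau\big(\max L-L(\sigma)\big).$$

The constant can be bounded without knowing $\omega$. Since $w(y)\ge\tau(y)/\max_xc(x)(y)$, comparing the matrices $N$ of $c$ and $\tilde c$ term by term gives

$$\lambda_\tau\;\ge\;\lambda_{\rm in}(c,\sigma)\cdot\min_{y\in Y}\frac{\tau(y)}{\max_xc(x)(y)}.$$

At $\mu=0$, inequality (7) is Cover's inequality (2). Since $R_\mu$ has derivative zero there, the right side of (7) has derivative $1-e^{R_0-E(\sigma)}$. Thus, when $\lambda_{\rm in}(\tilde c,\sigma)>0$, small positive $\mu$ strictly improves (2), unless (2) already shows that $\sigma_J$ is optimal.

## 5 Jeffrey's updating, determining the divergence

Fix $\tau$. For states $\rho,\rho'$ on $Y$ with full support, write $\rho\leadsto\rho'$ if some channel and prior have $\pi=\rho$ and $\pi_J=\rho'$. Call a real function $F$ on these states *Jeffrey-monotone* if $\rho\leadsto\rho'$ implies $F(\rho')\le F(\rho)$.

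**Theorem 3.** *Let $|Y|\ge3$, and let $\rho\ne\rho'$ have full support. There is a finite chain $\rho\leadsto\cdots\leadsto\rho'$ if and only if $D_{KL}(\tau,\rho')<D_{KL}(\tau,\rho)$.*

*Hence an arbitrary function $F$ is Jeffrey-monotone if and only if*

$$D_{KL}(\tau,\rho')<D_{KL}(\tau,\rho)\ \Longrightarrow\ F(\rho')\le F(\rho).$$

*A continuous $F$ is Jeffrey-monotone if and only if it is a non-decreasing function of $D_{KL}(\tau,-)$.*

**Proof.** A step that changes the prediction has $\sigma_J\ne\sigma$, so by (2) it strictly decreases the divergence. For the other direction we construct a chain in three stages.

*Single steps.* Let $\pi$ and $\pi+v$ be distinct states with full support, and put $a=\sum\tau v/\pi$. We claim that

$$\max_y\big(v(y)/\pi(y)\big)^2\le a\quad\Longrightarrow\quad\pi\leadsto\pi+v. \tag{8}$$

Take $X=\{+,-\}$ with uniform prior and $c(\pm)=\pi\pm v/\sqrt a$. The hypothesis ensures that these are states. The prediction is $\pi$, and $\sigma_J(\pm)=\frac12(1\pm\sqrt a)$. Hence $\pi_J=\pi+v$.

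*From paths to chains.* Let $\gamma$ be a $C^1$ path of full-support states, defined on $[0,1]$, along which $D_{KL}(\tau,-)$ decreases at a constant rate $\eta>0$. This means $\sum\tau\gamma'/\gamma=\eta$. Divide $[0,1]$ into $k$ equal pieces. Uniformly over the pieces, $a=\eta/k+o(1/k)$, while the maximum in (8) is $O(1/k^2)$. So for large $k$ the division points form a chain.

*Existence of a path.* Suppose first that $T=Y$. If $\rho'=\tau$, the identity channel with prior $\rho$ gives $\rho\leadsto\rho'$. Otherwise let $S$ be the unit sphere in the space of vectors with sum zero. It is connected because $|Y|\ge3$.

For $v\in S$, the function $r\mapsto D_{KL}(\tau,\tau+rv)$ vanishes at $0$, has positive derivative for $r>0$, and tends to infinity at the boundary of the simplex. It therefore takes each value $d>0$ at a unique $r(v,d)>0$, which is smooth in $(v,d)$ by the implicit function theorem. Join the directions of $\rho-\tau$ and $\rho'-\tau$ by a smooth path $v_t$ in $S$. Interpolate their divergences linearly by $d_t$. Then $\gamma(t)=\tau+r(v_t,d_t)\,v_t$ is as required.

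Now suppose $T\ne Y$. Every full-support state is uniquely of the form $m\rho_1+(1-m)\rho_2$, where $0<m<1$ and the states $\rho_1,\rho_2$ have supports $T$ and $Y\setminus T$. Its divergence is $d=D_{KL}(\tau,\rho_1)-\ln m$. So $(d,\rho_1,\rho_2)$ are smooth coordinates, ranging over the convex set where $d>D_{KL}(\tau,\rho_1)$. A straight segment in these coordinates gives $\gamma$.

This proves the first two assertions. For the last, let $F$ be continuous and Jeffrey-monotone, and let $\rho\ne\rho'$ have the same divergence, which is then positive. By convexity, $(1-t)\rho'+t\tau$ has smaller divergence for $0<t<1$. Letting $t\to0$ gives $F(\rho')\le F(\rho)$, and symmetry gives equality. So $F$ is a function of the divergence, and it is non-decreasing. The reverse implication is (1). ∎

**Corollary 1.** *Let $|Y|\ge3$, and let $f$ be convex on $(0,\infty)$ with $f(1)=0$. Suppose the $f$-divergence $D_f(\tau,\rho)=\sum\rho\,f(\tau/\rho)$ is Jeffrey-monotone in $\rho$ for every full-support $\tau$. Then $D_f$ is a constant multiple of $D_{KL}$.*

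**Proof.** Put $g(t)=f(t)-tf'(t)$ on the set $U$ where $f$ is differentiable. Fix $t_1<1<t_2$ in $U$, and let $t_3\in U$ be arbitrary. Choose $h\colon Y\to\{t_1,t_2,t_3\}$ onto, and a full-support $\rho$ with $\sum\rho h=1$. Put $\tau=\rho h$.

At $\rho$, the gradients of $D_{KL}(\tau,-)$ and $D_f(\tau,-)$ are $-h$ and $g(h)$. By Theorem 3, $\sum v\,g(h)\le0$ whenever $\sum v=0$ and $\sum vh>0$. Taking limits and replacing $v$ by $-v$, we find that $g(h)$ is orthogonal to every $v$ orthogonal to $\mathbf 1$ and $h$. So $g(h)$ is a linear combination of $\mathbf 1$ and $h$.

As $t_3$ was arbitrary, $g(t)=b-at$ on $U$ for some constants $a,b$. The function $f$ is locally Lipschitz, and $(f(t)/t)'=-g(t)/t^2$ almost everywhere. Integration gives $f(t)=at\ln t+b(1-t)$, so $D_f=aD_{KL}$. ∎

The condition $|Y|\ge3$ is necessary. On two outcomes, (6) and convexity show that no $f$-divergence increases.

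## 6 Application to quantum tomography

Let $\varrho$ be a density matrix. Let $(P_y)_{y\in Y}$ be a measurement, that is, a family of positive semidefinite matrices summing to the identity. Assume $\pi(y)=\mathrm{tr}(\varrho P_y)>0$ for all $y$. The analogue of Jeffrey's rule is the Petz update

$$\varrho_J=\sum_y\frac{\tau(y)}{\pi(y)}\,\varrho^{1/2}P_y\,\varrho^{1/2},\qquad\pi_J(y)=\mathrm{tr}(\varrho_JP_y).$$

Theorem 4 of [10] shows that it satisfies (1). The contraction carries over too.

**Corollary 2.** *Let $B_{yz}=\mathrm{tr}(P_y\varrho^{1/2}P_z\varrho^{1/2})$, and let $\lambda$ be the least eigenvalue of $B\,\mathrm{diag}(\pi)^{-1}$. Then (4) and (5) hold for every $\tau$. Moreover, $\lambda>0$ if $\varrho$ is invertible and the $P_y$ are linearly independent.*

**Proof.** The matrix $B$ is the Gram matrix of the positive semidefinite matrices $\varrho^{1/4}P_y\varrho^{1/4}$. So it is positive semidefinite and entrywise non-negative, and it is invertible under the stated conditions. Also $B\mathbf 1=\pi$ and $B(\tau/\pi)=\pi_J$. The proof of Theorem 1(a) uses no other properties of $M$. ∎

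## 7 Concluding remarks

Jeffrey's rule removes a definite fraction of the prediction error, and the least eigenvalue of the round trip determines the worst-case fraction up to a factor of two. The rule also determines its own notion of error, up to monotone rescaling.

These are results about a single update. Along an iteration that keeps full support, the factors in Theorem 2 multiply. They vary with the prior, however, and may approach $1$ near the boundary of the simplex, so we claim no uniform geometric rate for the iteration.

## Appendix

This appendix proves Theorem 1. The first lemma is the consequence of the Friedland–Karlin inequality [7] on which [8] is based. We need it for singular matrices and for states with zeros, so we give a direct proof, using the familiar Schur test.

**Lemma 1.** *Let $B$ be symmetric, positive semidefinite and entrywise non-negative, and suppose $\nu=B\mathbf 1$ is a state with full support. Let $\rho$ be a state with support $S$. Then $\rho'=B(\rho/\nu)$ is a state, it is positive on $S$, and*

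$$\sum_{i\in S}\frac{\rho_i\,\nu_i}{\rho'_i}\le1 .$$

**Proof.** Put $h=\rho/\nu$. The vector $\rho'$ is non-negative and has sum $\nu^{\mathsf T}h=1$. Since $\mathbf 1^{\mathsf T}B\mathbf 1=1$, the Cauchy–Schwarz inequality for $B$ gives $(u^{\mathsf T}\nu)^2\le u^{\mathsf T}Bu$ for all $u$. In particular $B_{ii}\ge\nu_i^2>0$, so $\rho'_i\ge B_{ii}h_i>0$ on $S$.

For $i,j\in S$ we have $2u_iu_j\le u_i^2h_j/h_i+u_j^2h_i/h_j$. If $u$ is supported in $S$, this gives

$$(u^{\mathsf T}\nu)^2\le u^{\mathsf T}Bu\le\sum_{i,j\in S}B_{ij}\,u_i^2\,\frac{h_j}{h_i}=\sum_{i\in S}\frac{u_i^2\,\rho'_i}{h_i}.$$

Take $u_i=\rho_i/\rho'_i$ on $S$, and let $s$ be the sum in the statement. The left side is $s^2$ and the right side is $s$. Hence $s\le1$. ∎

The next observation is that the least eigenvalue can be subtracted from the diagonal without losing either kind of positivity.

**Lemma 2.** *In the situation of Lemma 1, suppose $B-\mu\,\mathrm{diag}(\nu)$ is positive semidefinite, where $0\le\mu<1$. Then*

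$$B(\rho/\nu)=\mu\rho+(1-\mu)\rho_\mu$$

*for a state $\rho_\mu$ that is positive on $S$ and satisfies $\sum_S\rho\,\nu/\rho_\mu\le1$.*

**Proof.** Put $B_\mu=(B-\mu\,\mathrm{diag}(\nu))/(1-\mu)$. Its off-diagonal entries are non-negative because those of $B$ are. Its diagonal entries are non-negative because it is positive semidefinite. Also $B_\mu\mathbf 1=\nu$. Apply Lemma 1 to $B_\mu$, with $\rho_\mu=B_\mu(\rho/\nu)$. ∎

**Proposition 2.** *Let $\lambda$ be as in case (a) or (b) of Theorem 1, and let $0\le\mu\le\lambda$ with $\mu<1$.*

*(a) In case (a) there is a state $\xi$, positive on $T$, with*

$$\pi_J=\mu\tau+(1-\mu)\xi\qquad\text{and}\qquad\|\pi/\xi\|_1\le1. \tag{9}$$

*(b) In case (b), $\sigma_\mu=(\sigma_J-\mu\omega)/(1-\mu)$ is a state with the same support as $\sigma_J$. The state $\xi=c\gg\sigma_\mu$ is positive on $T$ and satisfies (9). With $R_\mu$ as in (7), one has $R_\mu\ge0$ and $D_{KL}(\tau,\xi)\le D_{KL}(\tau,\pi)-R_\mu$.*

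**Proof.** (a) By (3), this is Lemma 2 for $(B,\nu,\rho)=(M,\pi,\tau)$.

(b) By (3), $\sigma_J=N(\omega/\sigma)$. Apply Lemma 2 to $(N,\sigma,\omega)$. It shows that $\sigma_\mu$ is a state, positive on the support of $\omega$, with $\sum\omega\,\sigma/\sigma_\mu\le1$. Hence $\sigma_\mu$ and $\sigma_J=\mu\omega+(1-\mu)\sigma_\mu$ have the same support $V$, and

$$\sum_V\sigma_J\frac{\sigma}{\sigma_\mu}=\mu\sum_V\frac{\omega\,\sigma}{\sigma_\mu}+(1-\mu)\sum_V\sigma\le1. \tag{10}$$

By Jensen's inequality, (10) implies $R_\mu\ge0$.

Pushing the decomposition of $\sigma_J$ through $c$ gives the equation in (9). For $y\in T$ the state $c^\dagger_\sigma(y)$ is supported in $V$, and

$$\frac{\xi(y)}{\pi(y)}=\sum_{x\in V}c^\dagger_\sigma(y)(x)\,\frac{\sigma_\mu(x)}{\sigma(x)}>0 .$$

Let $\varphi$ be convex on $(0,\infty)$. Apply Jensen's inequality for each $y$ and average with weights $\tau(y)$. This yields

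$$\sum_T\tau\,\varphi(\xi/\pi)\le\sum_V\sigma_J\,\varphi(\sigma_\mu/\sigma).$$

For $\varphi(t)=1/t$, this and (10) give $\|\pi/\xi\|_1\le1$. For $\varphi=-\ln$ it gives the last claim. ∎

**Proof of Theorem 1.** If $\lambda=1$, the relevant round trip is diagonalisable with all eigenvalues $1$, so it is the identity. Then $\pi_J=\tau$ and there is nothing to prove. Otherwise take $\xi$ from Proposition 2, with $\mu=\lambda$, and put $\alpha=2-1/\beta\in[0,2]$.

We first show that

$$\|\pi/\tau\|_{1-\beta}\le\|\xi/\tau\|_{1-\alpha}. \tag{11}$$

There are three cases, and each ends by using $\|\pi/\xi\|_1\le1$.

* If $\beta=1$, then $\|\pi/\tau\|_0=\|\pi/\xi\|_0\,\|\xi/\tau\|_0\le\|\pi/\xi\|_1\,\|\xi/\tau\|_0$.
* If $\frac12\le\beta<1$, then $\frac1{1-\beta}=1+\frac1{1-\alpha}$. Hölder's inequality gives $\|\pi/\tau\|_{1-\beta}\le\|\pi/\xi\|_1\,\|\xi/\tau\|_{1-\alpha}$.
* If $1<\beta\le\infty$, then $\frac1{\alpha-1}=1+\frac1{\beta-1}$. Hölder's inequality gives $\|\tau/\xi\|_{\alpha-1}\le\|\pi/\xi\|_1\,\|\tau/\pi\|_{\beta-1}$, and (11) follows by taking reciprocals.

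Since $1-\alpha\le1$, the mean $\|-\|_{1-\alpha}$ is concave. By (9) and (11),

$$e^{-D_\alpha(\tau,\pi_J)}=\big\|\lambda\mathbf 1+(1-\lambda)\,\xi/\tau\big\|_{1-\alpha}\;\ge\;\lambda+(1-\lambda)\|\xi/\tau\|_{1-\alpha}\;\ge\;\lambda+(1-\lambda)\,e^{-D_\beta(\tau,\pi)} .$$

This is (4), and $\beta=1$ gives the first inequality in (5). The second holds because $\lambda+(1-\lambda)e^{-d}$ is at least $\lambda$ and, by convexity of the exponential, at least $e^{-(1-\lambda)d}$. ∎
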